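\documentclass[11pt]{article}
\usepackage{fullpage,parskip}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dfn}{\coloneqq}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm{F}}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Tail}{Tail}
\DeclareMathOperator{\poly}{poly}
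\DeclareMathOperator{\polylog}{polylog}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{theorem*}{Theorem}

\title{How to sketch a black-box learning algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What must we know about a learning algorithm in order to predict what it would have learned without some of its data?
Gunn recently showed that it is enough to differentiate through training, provided that the derivative tensors of all orders are small in Frobenius norm.

We give a data deletion scheme that takes no derivatives and uses the learning algorithm as a black box.
Its only assumption concerns a function of one variable: the \emph{learning curve}, which describes how a measurement changes when a random fraction of the data is dropped.
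If this curve is analytic and bounded near the full dataset, then any constant number of deletions can be predicted to error $\eps$ with overhead $\tilde O(1/\eps^2)$.
If it is analytic and bounded in the unit disc, then $d$ deletions cost $\exp(\pi\sqrt{2d\ln(1/\eps)})/\eps^2$, however the deleted examples interact.
If it is a mixture of power laws, they cost $\poly(d/\eps)$.

The method is optimal.
The constant $\pi\sqrt2$ cannot be improved, and under essentially any convex assumption on the learning curve, retraining on random subsets needs no more storage, up to constant factors in storage and error, than the best scheme with white-box access and unlimited time.

When a small random part of the data is held out, the method also works from decay of the discrete Fourier spectrum, answering a question of Gunn.
With a similar random downweighting, it gives $\tilde O(1/\eps^2)$ overhead with no stability assumption for tanh networks of any width, trained for a bounded number of steps on data of bounded spectral norm.
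\end{abstract}

\newpage
{\small\tableofcontents}

\section{Introduction}

A \emph{data deletion scheme} answers counterfactual questions about training.
After a precomputation phase, it is given a set $D$ of at most $d$ training examples and a measurement $\phi$ of the model.
It must quickly say what $\phi$ would have been had $D$ been left out.
Neither $D$ nor $\phi$ is known in advance.
The \emph{overhead} of a scheme is the factor by which it multiplies the costs of training, storage, and inference.
We want it to be independent of the number of examples $n$ and of the size of the model.

Gunn \cite{gunn} gave the first such scheme with vanishing error in the deep learning setting.
He regards the measurement as a function of continuous weights on the examples and sketches its Taylor series.
With overhead $\tilde O(1/\eps^2)$, the error is $\alpha\eps$ whenever the Taylor coefficients satisfy the \emph{stability} condition
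\begin{equation}\label{eq:stability}
  \fnorm{\bT^{(r)}}\le \alpha B^{-r}\quad\text{for all } r\ge1
\end{equation}
with radius $B=4\sqrt d$.

This leaves three difficulties.
First, the measurement must equal its Taylor series, which fails in general for ReLU gates, top-$k$ routing, trees, and nearest neighbors.
Gunn asks whether there is a discrete counterpart based on the Fourier spectrum.
Second, stability constrains tensors with $n^r$ entries, and his evidence that neural networks satisfy it is experimental.
Third, redundancy in the data makes $\alpha$ large.
It is at least $4^d$ already for linear regression on $d$ copies of one example (Section~\ref{sec:examples}).

We show that data deletion can instead be based on a familiar object.
Let $F_D(q)$ be the expected measurement after deleting $D$ together with a random $q$-fraction of the other examples.
This is a \emph{learning curve}, the kind of function that scaling laws describe, and the answer we want is $F_D(0)$.
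Our scheme trains models on random subsets of random sizes and takes a signed average over those that happen to miss $D$.
It has the following properties.

\begin{itemize}
\item \textbf{It needs only a smooth learning curve.}
The overhead for error $O(\eps)$ is as follows (Theorem~\ref{thm:main}).
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
Assumption on $F_D$ & Overhead\\ \hline
bounded by $M$ on the complex disc of radius $\gamma$ & $\gamma^{-d}\,(e+e\ln(M/\eps)/d)^{2d}/\eps^2$\\
bounded by $M$ on the unit disc & $\exp\bigl(\pi\sqrt{2d\ln(M/\eps)}\bigr)/\eps^2$\\
mixture of power laws with bounded exponents & $\poly(d/\eps)$
\end{tabular}
\end{center}
For constant $d$ and $\gamma$, the first line is Gunn's $\tilde O(1/\eps^2)$, and it depends only polylogarithmically on $M$.

\item \textbf{It is optimal among all schemes.}
For every bounded, convex, symmetric class of learning curves, we determine the storage needed for data deletion, up to constant factors in storage and error (Theorem~\ref{thm:universal}).
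The only restriction is that the class says nothing about training on less than about a $1/d$ fraction of the data.
Random retraining attains the optimum, so derivatives and unlimited computation do not help.
For bounded analytic curves, the overhead in Theorem~\ref{thm:main} is optimal up to a power of its logarithm and a constant factor in the error (Theorem~\ref{thm:sharp}).

\item \textbf{It works from Fourier decay, and from stability of any radius.}
Suppose that the released model is trained with a small random part of the data held out or downweighted.
Then any stretched-exponential decay of the Fourier spectrum gives overhead $\tilde O(1/\eps^2)$ for constant $d$ (Theorem~\ref{thm:fourier}).
So does Inequality~\eqref{eq:stability} with an arbitrarily small constant radius.
A bound on the gradient alone gives overhead $\poly(1/\eps)$ (Theorem~\ref{thm:radius}).

\item \textbf{It provably applies to neural networks.}
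We prove Inequality~\eqref{eq:stability}, with a small radius independent of the width and of $n$, for a bounded number of gradient steps on tanh networks.
This gives $\tilde O(1/\eps^2)$ overhead for these networks with no unproven assumption (Theorem~\ref{thm:network}).
\end{itemize}

Our results for large $d$ do not subsume Gunn's.
They need the curve to be regular down to small fractions of the data, which excludes sharp phase transitions, whereas his overhead is independent of $d$ if $\alpha$ stays bounded at radius $4\sqrt d$.
We have not run experiments, and we make no claim that our constants are practical.

\subsection{Technical overview}

\paragraph{The setting.}
Write $f(S)\in[-1,1]$ for the measurement of the model trained without the set $S$.
Let $S_q$ contain each example independently with probability $q$.
Conditioned on $D\subseteq S_q$, the value $f(S_q)$ is an unbiased estimate of $F_D(q)$.
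One collection of retrained models therefore lets us observe the learning curves of all sets $D$ and all measurements at once.

The event $D\subseteq S_q$ has probability $q^d$, so $k$ retrainings reveal $F_D(q)$ with noise about $q^{-d/2}/\sqrt k$.
The noise is infinite at the point we care about, and we have to extrapolate.

\begin{theorem*}[Special case of Theorems~\ref{thm:main} and~\ref{thm:sharp}]
There is a black-box scheme that stores
$O\bigl(\exp(\pi\sqrt{2d\ln(1/\eps)})\log(1/\delta)/\eps^2\bigr)$
retrained models and has error $2\eps$ with probability $1-\delta$ on every query whose learning curve is bounded by $1$ on the unit disc.
It tolerates small deviations from this assumption.
When $1\ll\ln(1/\eps)\ll d$, every scheme with these guarantees needs the storage of $\exp((\pi-o(1))\sqrt{2d\ln(1/\eps)})$ models.
\end{theorem*}

\paragraph{Why $\sqrt d$.}
A model trained on a $t/d$ fraction of the data misses $D$ with probability about $e^{-t}$.
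With $e^{O(t)}$ models, we learn $F_D$ to accuracy $e^{-t}$ on the interval $[1-t/d,1]$.
Seen from the center of the disc, this interval has harmonic measure about $t/d$.
The data therefore determine $F_D(0)$ to accuracy $e^{-\Omega(t^2/d)}$, and we can take $t\approx\sqrt{d\ln(1/\eps)}$.

\paragraph{Sketching by harmonic measure.}
Slit the disc along the rates $q$ that we can afford to observe.
The value at $0$ of a bounded analytic function is its average over the boundary of the slit disc.
Apply this to $QF_D$, where $Q$ is an analytic function with $|Q|=1$ on the circle and $|Q|\propto q^{d/2}$ on the slit.
The circle cannot be observed, but it contributes little because $Q(0)$ is large.
On the slit, $|Q|$ exactly cancels the noise.
Both $Q$ and the harmonic measure turn out to be elementary, so the scheme is given by a closed formula in one Cauchy random variable.

\paragraph{Why nothing does better.}
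By duality, extrapolation fails only if some admissible curve $G$ is large at $0$ while $|G(q)|\le q^{-d/2}/\sqrt k$ everywhere.
We plant the curves $\pm G$ on $k$ disjoint deletion sets with independent signs, using a majority vote among the sets that have been deleted.
At rate $q$ about $kq^d$ sets vote, so one vote has influence about $q^{-d/2}/\sqrt k$, which is just enough.
Any sketch must then remember all $k$ signs, for each model parameter.

\paragraph{From stability to learning curves.}
If the released model is itself trained with random weights, resampling these weights gives a curve whose coefficients are the Fourier levels of $f$.
An iterated Poincar\'e inequality turns stability of any radius into decay of these levels.
For neural networks, we prove stability by tracking the Taylor coefficients of all intermediate vectors in a norm that is submultiplicative under entrywise products.

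\subsection{Related work}

\paragraph{Derivatives.}
We take the problem, and the use of median-of-means, from \cite{gunn}.
Liaw et al.\ \cite{liaw} improve Gunn's overhead to $\tilde O(1/\eps)$ for single deletions and a known measurement, again assuming stability.
Metagradient methods \cite{magic,chen} compute or sketch the first-order term.
For convex models, Rubinstein and Hopkins \cite{rh} analyze influence functions and the Newton step, whose errors are fixed by the instance.

\paragraph{Retraining on subsets.}
Reusing the resampled fits that omit a given example goes back at least to Efron \cite{efron}, and was applied to deep networks by Feldman and Zhang \cite{fz}.
These estimators target $F_D(q)$ at one fixed $q>0$, and their cost grows exponentially with $|D|$; see \cite[Section 4.2]{survey}.
Steinke and Steinke \cite{steinke} prove a related tradeoff between subset size and the number of black-box evaluations in private estimation.
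Datamodels \cite{datamodels} avoid the exponential cost by fitting an additive surrogate, and Saunshi et al.\ \cite{saunshi} describe its error by Fourier analysis.

\paragraph{Scaling laws.}
Power-law learning curves are widely observed \cite{kaplan} and arise in simple models of memorization \cite{hutter}.
Covert et al.\ \cite{covert} fit power laws to the value of individual examples and extrapolate them empirically.

\paragraph{Extrapolation.}
Adding noise and extrapolating it away is the idea of SIMEX \cite{simex}.
The multiplier $Q$ is a quenching function in the sense of Carleman and Goluzin--Krylov \cite{aizenberg}.
Our duality lemma is the standard one from optimal recovery \cite{donoho}, and duality has been combined with complex analysis in population recovery and in estimating the unseen \cite{ms,pw}.
The exponent $\sqrt{d\log(1/\eps)}$ is familiar as the approximate degree of OR \cite{bcwz}.
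Our contributions are the reduction from data deletion to extrapolation with noise $q^{-d/2}$, the solution of that problem, and the converse for arbitrary sketches.

\section{Preliminaries}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$.
The norm $\|\cdot\|$ is the 2-norm of a vector, the spectral norm of a matrix, or the total variation of a measure.
The entrywise product is $\odot$, and $\sign(0)=0$.
The $r$th Taylor coefficient of $g$ is $\bT_g^{(r)}=\nabla^r g/r!$.
The notation $\tilde O$ hides $\polylog(1/\eps)$ factors.
The number of deletions $d\ge1$ is fixed throughout, and
\[
  \Lambda(y)\dfn\int_0^y\arctan s\,ds=y\arctan y-\tfrac12\ln(1+y^2).
\]

We use the Poisson formula in the following form \cite[Chapter I]{garnett}.
If $h$ is bounded and analytic on $\Re\zeta>0$, then it has nontangential boundary values almost everywhere, and $h(1)=\E\,h(\ii c)$, where $c$ has the Cauchy density $1/(\pi(1+c^2))$.

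\subsection{Learning algorithms and learning curves}

A \emph{learning algorithm} is any function $\calA$ from deleted sets $S\subseteq[n]$ to models.
The data and the random seed are part of $\calA$.
A \emph{measurement} is any function $\phi$ from models to $[-1,1]$, and $f\dfn\phi\circ\calA$.
With $S_q$ as above, the \emph{learning curve} of the query $(D,\phi)$ is
\[
  F_D(q)\dfn\E f(D\cup S_q),\qquad\text{so that}\qquad F_D(0)=f(D).
\]
One may instead draw a fresh seed for each run.
Our upper bounds then hold with the same proofs, with $f$ replaced by its average over the seed.

\section{The toolkit}

Section~\ref{sec:rules} constructs the extrapolation rules used by our scheme.
Section~\ref{sec:extremal} constructs the curve used by our sharp lower bound.
Section~\ref{sec:examples} gives examples of smooth learning curves.

\subsection{Extrapolation rules}\label{sec:rules}

\begin{definition}
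Let $0<\gamma\le1$.
A \emph{rule} of \emph{cost} $V$ on $[0,\gamma]$ is a random pair $(q,a)\in(0,\gamma]\times\R$ with $|a|\le Vq^{d/2}$.
It acts on a function $G$ by $\calE[G]\dfn\E[a\,G(q)]$.
Its \emph{bias} on $G$ is $|\calE[G]-G(0)|$.
\end{definition}

\begin{definition}
A continuous $G:[0,\gamma]\to\R$ is \emph{$(\gamma,M)$-smooth} if it agrees on $[0,\gamma)$ with a function that is analytic and bounded by $M$ on the complex disc $|z|<\gamma$.
\end{definition}

Our main rule has a parameter $y>0$.
Draw a Cauchy random variable $c$.
If $|c|\ge y$, let $(q,a)=(\gamma,0)$.
Otherwise let
\begin{equation}\label{eq:rule}
\begin{gathered}
  x=\sqrt{\frac{y^2-c^2}{1+y^2}},\qquad u=\frac{1-x}{1+x},\qquad
  \vartheta=d\bigl(\arctan c-y\artanh(c/y)\bigr),\\
  q=\gamma u,\qquad a=e^{\pi dy/2-d\Lambda(y)}\,u^{d/2}\cos\vartheta .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:rule}
Let $0<\eps<M$ and $L=\ln(M/\eps)$, and define $y$ by $d\Lambda(y)=L$.
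Rule~\eqref{eq:rule} has bias at most $\eps$ on every $(\gamma,M)$-smooth function.
Its cost $V$ satisfies
\[
  V^2=\gamma^{-d}e^{\pi dy-2L}\le\gamma^{-d}\min\Bigl\{e^{\pi\sqrt{2dL}},\ (e+eL/d)^{2d}\Bigr\}.
\]
\end{lemma}

\begin{proof}
For $\Re\zeta>0$, define with principal branches
\[
  x(\zeta)=\sqrt{\frac{y^2+\zeta^2}{1+y^2}},\qquad
  u(\zeta)=\frac{1-x(\zeta)}{1+x(\zeta)},\qquad
  Q(\zeta)=\left(\frac{1+\zeta}{\sqrt{1+y^2}\,(1+x(\zeta))}\right)^{d}e^{dy\arctan(y/\zeta)}.
\]
Since $y^2+\zeta^2\notin(-\infty,0]$, the function $x$ is analytic with positive real part.
Hence $|u|<1$.
The function $Q$ is analytic.
It is bounded because $|1+x|\ge\max(1,|x|)$ and $0<\Re\arctan<\pi/2$ on the right half-plane.
At $\zeta=1$ we have $x=1$, $u=0$ and $Q=e^{d\Lambda(y)}$.

Now let $\zeta\to\ii c$.
If $|c|>y$, then $x$ is imaginary, $|1+x|^2=(1+c^2)/(1+y^2)$, and $\arctan(y/\zeta)$ is imaginary.
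Thus $|Q|=1$.
If $0<|c|<y$, then $x$ and $u$ take the values in \eqref{eq:rule}.
In this case
\[
  \frac{|1+\ii c|}{\sqrt{1+y^2}}=\sqrt{1-x^2},\qquad
  \arctan(y/\zeta)=\frac\pi2-\arctan(\zeta/y)=\frac\pi2-\ii\artanh(c/y),
\]
so $Q=u^{d/2}e^{\pi dy/2}e^{\ii\vartheta}$.

Let $G$ be $(\gamma,M)$-smooth.
The Poisson formula for $Q(\zeta)\,G(\gamma u(\zeta))$ gives
\[
  \Bigl|e^{d\Lambda(y)}G(0)-\E\bigl[\one_{|c|<y}\,u^{d/2}e^{\pi dy/2}e^{\ii\vartheta}G(\gamma u)\bigr]\Bigr|\le M.
\]
As $u$ is even in $c$ and $\vartheta$ is odd, we may replace $e^{\ii\vartheta}$ by $\cos\vartheta$.
Dividing by $e^{d\Lambda(y)}=M/\eps$ bounds the bias.

The formula for $V$ is immediate from \eqref{eq:rule}, and it remains to bound $\pi y-2\Lambda(y)$.
Write $\tau=\arctan y$.
Using $2\Lambda\le y^2$,
\[
  (\pi y-2\Lambda)'=\pi-2\tau\le\pi\cos\tau\le\frac{\pi\tau}{y}\le\frac{\pi\tau}{\sqrt{2\Lambda}}=\bigl(\pi\sqrt{2\Lambda}\bigr)'.
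\]
So $\pi y-2\Lambda\le\pi\sqrt{2\Lambda}$, which is the first bound.
For the second, $\arctan s\ge s/\sqrt{1+s^2}$ gives $\sqrt{1+y^2}\le1+\Lambda$.
Therefore $\pi y-2\Lambda=2y\arctan(1/y)+\ln(1+y^2)\le2+2\ln(1+\Lambda)$.
\end{proof}

Power laws can be extrapolated more cheaply.
Call $G$ a \emph{$(b,M)$-mixture of power laws} if $G(q)=\int_{-b}^b(1-q)^\beta\,d\mu(\beta)$ for a signed measure with $\|\mu\|\le M$.
This includes the usual scaling law, a constant plus a negative power of the amount of data.
It also includes the learning curve of every bounded additive $f$.

\begin{lemma}\label{lem:power}
For $0<\eps<M$, there is a rule on $[0,1-(2d)^{-2}]$ with cost $(2(2d)^bM/\eps)^{O(1)}$ and bias at most $\eps$ on all $(b,M)$-mixtures of power laws.
\end{lemma}

\begin{proof}
Let $\ell=\ln(2d)$ and $g(t)=G(1-e^{-\ell t})=\int e^{-\beta\ell t}d\mu$.
Interpolate $g$ at $t_j=1+j/s$ for $0\le j\le s$, and let $\lambda_j$ be the Lagrange coefficients for the value at $t=0$.
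Then
\[
  \Bigl|g(0)-\sum_j\lambda_jg(t_j)\Bigr|\le Me^{2b\ell}\frac{(2b\ell)^{s+1}}{(s+1)!}\le Me^{6b\ell}2^{-s},
  \qquad
  \sum_j|\lambda_j|\le\sum_j\frac{(2s)^s}{j!\,(s-j)!}\le(4e)^s.
\]
Take $s=\lceil\log_2(Me^{6b\ell}/\eps)\rceil$.
Choose $j$ with probability proportional to $|\lambda_j|$, and set $q=1-e^{-\ell t_j}$ and $a=\sign(\lambda_j)\sum_i|\lambda_i|$.
Since $q^d\ge(1-\frac1{2d})^d\ge\frac12$, the cost is at most $\sqrt2\,(4e)^s$.
\end{proof}

Finally, let $\calC$ be any nonempty convex set of continuous functions $[0,\gamma]\to[-1,1]$ with $\calC=-\calC$.
We call such a set a \emph{class of curves}, and define
\[
  \err_\calC(k)\dfn\sup\bigl\{G(0):G\in\calC,\ q^{d/2}|G(q)|\le k^{-1/2}\text{ for all }q\in[0,\gamma]\bigr\}.
\]

\begin{lemma}\label{lem:dual}
For every class $\calC$ and $k\ge1$, there is a rule of some cost $V$ whose bias on every $G\in\calC$ is at most $\err_\calC(k)-V/\sqrt k$.
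\end{lemma}

\begin{proof}
Let $X$ be the span of $\calC$, normed by the Minkowski functional of $\calC$.
Embed $X$ in $X\oplus C[0,\gamma]$, with the maximum of the two norms, by $G\mapsto(G,\sqrt k\,q^{d/2}G)$.
On the image, the functional $G\mapsto G(0)$ has norm $\err_\calC(k)$.
By the Hahn--Banach and Riesz theorems, there are $\lambda\in X^*$ and a signed measure $\mu$ with
\[
  G(0)=\lambda(G)+\sqrt k\int q^{d/2}G\,d\mu,\qquad\|\lambda\|+\|\mu\|\le\err_\calC(k).
\]
Draw $q$ from $|\mu|/\|\mu\|$ and let $a=\sqrt k\,\|\mu\|\,q^{d/2}\frac{d\mu}{d|\mu|}(q)$.
If $\mu=0$ or $q=0$, output $(\gamma,0)$ instead.
This rule has cost $\sqrt k\,\|\mu\|$ and bias at most $\|\lambda\|$ on $\calC$.
\end{proof}

\subsection{An extremal curve}\label{sec:extremal}

The next lemma shows that Rule~\eqref{eq:rule} loses almost nothing.
The proof uses the standard device of placing zeros at the quantiles of a measure with the right potential \cite{st}.

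\begin{lemma}\label{lem:blaschke}
Let $y>0$ and $P=4(1+dy(1+y))$.
There is an analytic function $\Psi$ on the unit disc, real on $(-1,1)$, such that $|\Psi|\le1$,
\[
  \Psi(0)\ge e^{-d\Lambda(y)},\qquad\text{and}\qquad q^{d/2}|\Psi(q)|\le Pe^{-\pi dy/2}\quad\text{for }0<q<1.
\]
\end{lemma}

\begin{proof}
We work in the coordinate $x=(1-q)/(1+q)$, which maps the disc to the right half-plane.
For $x,v>0$, let $g(x,v)=\ln\bigl|\frac{x+v}{x-v}\bigr|$.

\emph{The potential.}
For $\lambda>0$,
\begin{equation}\label{eq:arcsin}
  \int_0^{\pi/2}\ln\left|\frac{1+\lambda\sin t}{1-\lambda\sin t}\right|\frac{dt}{\sin t}=\pi\arcsin\min(1,\lambda).
\end{equation}
Indeed, comparing power series gives $\int_0^{\pi/2}2\artanh(\lambda\sin t)\,dt/\sin t=\pi\arcsin\lambda$ for $|\lambda|<1$.
Both sides continue analytically to the upper half-plane, and \eqref{eq:arcsin} follows by taking real parts as $\lambda$ approaches the real axis.

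Let $\rho(s)=s/\sqrt{1+s^2}$.
Let $\mu$ be the image of the measure $\frac d\pi\cdot\frac{ds\,dt}{\sin t}$ on $(0,y)\times(0,\pi/2)$ under $v=\rho(s)\sin t$.
By \eqref{eq:arcsin},
\[
  U(x)\dfn\int g(x,v)\,d\mu(v)=d\int_0^y\arcsin\min(1,\rho(s)/x)\,ds.
\]
In particular $U(1)=d\Lambda(y)$.
For $0<x<1$, extend the range of $s$ to $(0,\infty)$, substitute $s=\rho/\sqrt{1-\rho^2}$, and integrate by parts:
\begin{equation}\label{eq:potential}
\begin{aligned}
  \frac{\pi dy}2-U(x)&\le d\int_0^\infty\arccos\min(1,\rho(s)/x)\,ds\\
  &=d\int_0^x\frac{\rho\,d\rho}{\sqrt{(1-\rho^2)(x^2-\rho^2)}}
  =d\artanh x=\frac d2\ln\frac1q .
\end{aligned}
\end{equation}
The measure $\mu$ lives on $(0,\rho(y))$.
Its density with respect to $dv/v$ is
\[
  \frac d\pi\int_{\substack{0<s<y\\ \rho(s)>v}}\frac{s\,ds}{\sqrt{(1-v^2)s^2-v^2}}
  =\frac d\pi\cdot\frac{\sqrt{(1-v^2)y^2-v^2}}{1-v^2}\le m\dfn\frac d\pi\,y\sqrt{1+y^2}.
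\]
The density tends to $dy/\pi$ as $v\to0$, so $\mu$ has infinite mass.

\emph{The zeros.}
Choose $\rho(y)=v_0>v_1>\cdots$ so that each cell $I_j=[v_j,v_{j-1}]$ has $\mu$-mass $1$, and let
\[
  \Psi=\prod_{j\ge1}\frac{x-v_j}{x+v_j}.
\]
The product converges because $\sum_{j\ge1}v_j\le\int v\,d\mu<\infty$, and $|\Psi|\le1$.
At $q=0$ every factor is positive.
Since $g(1,\cdot)$ increases on $(0,1)$, we get $-\ln\Psi(0)=\sum_{j\ge1}g(1,v_j)\le U(1)=d\Lambda(y)$.

Now fix $x\in(0,1)$.
Let $I_l$ be a cell containing $x$, or let $l=1$ if $x>v_0$.
The function $g(x,\cdot)$ increases to the left of $x$ and decreases to its right.
So on $I_j$ it is at most $g(x,v_j)$ if $j<l$, and at most $g(x,v_{j-1})$ if $j>l$.
Hence
\[
  -\ln|\Psi|=\sum_{j\ge1}g(x,v_j)\ge U(x)-\int_{I_l}g(x,v)\,d\mu(v).
\]
We have $e^{g(x,v)}=\coth(\frac12|\ln(v/x)|)\le1+2/|\ln(v/x)|$.
So the set of $v$ with $g(x,v)>\tau$ has $\mu$-mass at most $4m/(e^\tau-1)$, and
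\[
  \int_{I_l}g\,d\mu\le\int_0^\infty\min\Bigl(1,\frac{4m}{e^\tau-1}\Bigr)d\tau\le\ln(1+4m)+1\le\ln P.
\]
Together with \eqref{eq:potential}, this proves the lemma.
\end{proof}

\subsection{Smooth learning curves}\label{sec:examples}

Smoothness of the learning curve does not require the algorithm to be differentiable, and it allows redundancy in the data.

\begin{proposition}\label{prop:examples}
The following are $(1,M)$-smooth, for every $D$.
\begin{enumerate}
\item \emph{Scaling laws.}
Any $G(q)=\sum_jc_j(1+\tau_j-q)^{-\beta_j}$ with $\tau_j>0$ and $c_j,\beta_j\ge0$.
Here $M=G(1)$.
\item \emph{Memorization.}
The curve $F_D$ for $f(S)=\sum_jc_j\one[C_j\subseteq S]$, where fact $j$ is lost once all of its witnesses $C_j$ are deleted.
Here $M=\sum_j|c_j|$.
\item \emph{Least squares.}
The curve $F_D$ for one pass of the updates $\theta\gets\theta-\eta\,\bx_i\langle\bx_i,\theta-\theta_*\rangle$ from $\theta_0$, in any fixed order and any dimension.
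Here we assume $0\le\eta\|\bx_i\|^2\le1$, measure $\langle\bx,\theta-\theta_*\rangle$ with $\|\bx\|\,\|\theta_0-\theta_*\|\le1$, and obtain $M=1$.
\item \emph{Nearest neighbors.}
The curve $F_D$ for any prediction in $[-1,1]$ determined by the $m$ retained examples nearest to a test point.
Here $M=(2n+2)^m$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $|z|\le1$.
In (1) the Taylor coefficients are nonnegative, so $|G(z)|\le G(1)$.
In (2), $F_D(z)=\sum_jc_jz^{|C_j\setminus D|}$.
In (3), independence gives the ordered product
\[
  F_D(z)=\bx^T\prod_{i\notin D}\bigl(I-(1-z)\eta\,\bx_i\bx_i^T\bigr)(\theta_0-\theta_*).
\]
Each factor is a normal matrix whose eigenvalues are convex combinations of $1$ and $z$, so it has norm at most $1$.
In (4), with ties broken by index, there are at most $(n+1)^m$ possible sets of neighbors.
The probability of each is either $0$ or $(1-q)^iq^j$ with $i\le m$.
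\end{proof}

To compare with stability, take case (3) with $\eta=1$ and $d$ examples, where $\bx$, $\theta_0-\theta_*$ and all the $\bx_i$ are the same unit vector.
As a function of the downweights $w_i$, which multiply the step sizes by $1-w_i$, the measurement is $w_1\cdots w_d$.
Then $\fnorm{\bT^{(d)}}=1/\sqrt{d!}$, and Inequality~\eqref{eq:stability} at radius $4\sqrt d$ forces $\alpha\ge4^d$.
On this family, the overhead guaranteed by \cite{gunn} for constant error is at least $16^d$, and ours is $e^{O(\sqrt d)}$.

\section{Data deletion}

\subsection{The data deletion problem}

We use the model of \cite{gunn}.
\emph{Precomputation} receives $\calA$ and outputs the trained model together with a sketch.
\emph{Prediction} receives this output, a set $D$ with $|D|\le d$, and a measurement $\phi$, and returns an estimate $\nu$ of $f(D)$.
The query is chosen independently of the randomness of the scheme.
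Accuracy is required only on queries that satisfy the stated assumption.

A scheme is \emph{black-box with overhead $N$} if, besides training the model itself, it only runs $\calA$ on $N$ inputs and stores the resulting models and deleted sets.
Prediction may use $N$ evaluations of $\phi$ and $O(Nd)$ other operations.
Our lower bounds apply to all schemes.
They allow precomputation to read a full description of $\calA$, and they allow both algorithms unlimited time and shared randomness.

We call a curve \emph{$\eta$-close} to $G$ if the two differ by at most $\eta$ on $[0,\gamma]$.

\subsection{Our data deletion scheme}

The scheme is given in Algorithms~\ref{alg:pre} and~\ref{alg:predict}.
It is specified by a rule and by integers $k,m\ge1$.
The rule depends on $d$, on the target accuracy, and on the assumption, but not on $\calA$ or $n$.

\begin{algorithm}[H]
\caption{Precomputation}\label{alg:pre}
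\KwIn{Black-box access to $\calA$.}
\For{$j=1,\dots,4km$}{
  Draw $(q_j,a_j)$ from the rule\;
  Put each example in $S_j$ independently with probability $q_j$\;
  Train $\theta_j\gets\calA(S_j)$\;
}
\Return $\calA(\emptyset)$ and all tuples $(q_j,a_j,S_j,\theta_j)$\;
\end{algorithm}

\begin{algorithm}[H]
\caption{Prediction}\label{alg:predict}
\KwIn{The sketch, a set $D$ with $|D|\le d$, and a measurement $\phi$.}
For each $j$, let $\xi_j\gets a_j\,q_j^{-|D|}\,\phi(\theta_j)$ if $D\subseteq S_j$, and $\xi_j\gets0$ otherwise\;
Split the $\xi_j$ into $m$ blocks of size $4k$ and average each block\;
\Return the median $\nu$ of the $m$ averages\;
\end{algorithm}

\begin{lemma}\label{lem:scheme}
Suppose that the rule has cost $V$, and that $F_D$ is $\eta$-close to a function $G$ on which the rule has bias $\beta$.
Then, with probability at least $1-e^{-m/8}$,
\[
  |\nu-f(D)|\le\beta+V/\sqrt k+(1+V)\eta.
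\]
\end{lemma}

\begin{proof}
Given $(q_j,a_j)=(q,a)$, the event $D\subseteq S_j$ has probability $q^{|D|}$.
Conditioned on it, $S_j$ is distributed as $D\cup S_q$.
Therefore
\begin{equation}\label{eq:moments}
  \E\,\xi_j=\calE[F_D],\qquad\E\,\xi_j^2\le\E\bigl[a^2q^{-|D|}\bigr]\le V^2.
\end{equation}
By Chebyshev's inequality, a block average is more than $V/\sqrt k$ from $\calE[F_D]$ with probability at most $1/4$.
By Hoeffding's inequality, the same happens to the median with probability at most $e^{-m/8}$.
Finally, $|\calE[F_D]-\calE[G]|\le V\eta$ and $|G(0)-f(D)|\le\eta$.
\end{proof}

The proof does not amplify a discrepancy between $F_D$ and $G$ at $q=0$.
So if the single run $f(D)$ fluctuates around an otherwise smooth curve, this fluctuation is simply added to the error.

\begin{theorem}\label{thm:main}
Let $0<\gamma\le1$, $0<\eps<1\le M$, and $0<\delta\le1/2$.
Let $L=\ln(M/\eps)$, define $y$ by $d\Lambda(y)=L$, and set
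\[
  \kappa\dfn\frac{e^{\pi dy}}{\gamma^dM^2}\le\frac{\min\bigl\{e^{\pi\sqrt{2dL}},\ (e+eL/d)^{2d}\bigr\}}{\gamma^d\,\eps^2}.
\]
There is a black-box scheme with overhead $O(\kappa\log(1/\delta))$ such that the following holds for every $\calA$, $\phi$, and $D$ with $|D|\le d$.
If $F_D$ is $\eta$-close to a $(\gamma,M)$-smooth function, then with probability at least $1-\delta$,
\[
  |\nu-f(D)|\le2\eps+(1+\eps\sqrt\kappa)\,\eta.
\]
The same holds for $(b,M)$-mixtures of power laws, with $\gamma=1-(2d)^{-2}$ and $\kappa=(2(2d)^bM/\eps)^{O(1)}$.
\end{theorem}

\begin{proof}
Use the rule of Lemma~\ref{lem:rule} or Lemma~\ref{lem:power}.
In both cases $\kappa=V^2/\eps^2\ge1$.
Apply Lemma~\ref{lem:scheme} with $k=\lceil\kappa\rceil$ and $m=\lceil8\ln(1/\delta)\rceil$.
\end{proof}

\subsection{No scheme does better}

The main step turns any curve that is hard to extrapolate into a learning algorithm that is hard to sketch.

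\begin{lemma}\label{lem:plant}
Let $k,p\ge1$ be integers, $\eta>0$, and $0<\gamma\le1$.
Let $H:[0,\gamma]\to\R$ be continuous, with $H(0)>0$ and
\[
  |H(q)|\le\frac{1-q^d}{9}\,\min\bigl(1,(kq^d)^{-1/2}\bigr).
\]
Suppose that a scheme has error less than $H(0)$, with probability at least $2/3$, on every query whose learning curve is $\eta$-close to $H$ or to $-H$.
Then it uses at least $kp/13$ bits of storage on some learning algorithm whose models consist of $p$ three-bit parameters.
The number of examples of this algorithm does not depend on $p$.
\end{lemma}

\begin{proof}
The examples consist of $2k$ disjoint sets $D_1^\pm,\dots,D_k^\pm$ of size $d$ and a further set $R$ of size $N$.
For $\sigma\in\{\pm1\}^k$, let
\[
  Z_\sigma(S)=\sum_{j=1}^k\sigma_j\bigl(\one[D_j^+\subseteq S]-\one[D_j^-\subseteq S]\bigr),\qquad
  f_\sigma(S)=\sign(Z_\sigma(S))\cdot u(S\cap R),
\]
where $u$ will be chosen below, independently of $\sigma$.

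\emph{The influence of one vote.}
Let $S=D_j^+\cup S_q$ and $t=q^d$.
Then $\sigma_jZ_\sigma(S)=X+Y$, where $X$ is Bernoulli with mean $1-t$, and $Y$ is an independent difference of two independent $\mathrm{Bin}(k-1,t)$ variables.
This law does not depend on $\sigma$ or $j$.
Since $Y$ is symmetric,
\[
  \beta(q)\dfn\E\sign(X+Y)=(1-t)\Pr[Y\in\{0,1\}].
\]
By Chebyshev's inequality, $\mathrm{Bin}(k-1,t)$ puts mass at least $3/4$ on a set of at most $1+4\sqrt{kt}$ integers.
By Cauchy--Schwarz,
\[
  \Pr[Y=0]\ge\frac{9/16}{1+4\sqrt{kt}}\ge\frac19\min\bigl(1,(kt)^{-1/2}\bigr).
\]
So $|H|\le\beta$ on $[0,\gamma]$.
Moreover, $\beta$ is continuous and positive on $[0,1)$, with $\beta(0)=1$ and $\beta(q)\le1-q^d$.

\emph{Shaping the curve.}
If $\gamma<1$, let $\gamma'=\gamma$.
Otherwise choose $\gamma'<1$ with $\beta\le\eta/4$ on $[\gamma',1]$.
Let $h=H/\beta$ on $[0,\gamma']$, and extend $h$ to $[0,1]$ by the constant $h(\gamma')$.
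Then $h$ is continuous, $|h|\le1$, and $|\beta h-H|\le\eta/2$ on $[0,\gamma]$.

Set $u(\emptyset)=h(0)$ and $u(R)=h(1)$.
For $0<i<N$, there are at least $N$ subsets of $R$ of size $i$.
Give them values $u=\pm1$ whose average is within $1/N$ of $h(i/N)$.
Then $\E\,u(S_q\cap R)$ is within $1/N$ of the $N$th Bernstein polynomial of $h$, so for large $N$ it is uniformly within $\eta/2$ of $h$.
The two factors of $f_\sigma$ depend on disjoint examples.
Hence the learning curve of $f_\sigma$ at $D_j^+$ is $\sigma_j\beta(q)\,\E\,u(S_q\cap R)$, which is $\eta$-close to $\sigma_jH$.
Also $f_\sigma(D_j^+)=\sigma_jH(0)$ exactly.

\emph{Decoding.}
Choose $\sigma^1,\dots,\sigma^p$ independently and uniformly, and let $\calA(S)=(f_{\sigma^1}(S),\dots,f_{\sigma^p}(S))$.
Each parameter lies in the fixed set $\{0,\pm1,\pm h(0),\pm h(1)\}$, so it takes three bits.
If we delete $D_j^+$ and measure parameter $l$, the sign of the prediction is $\sigma_j^l$ with probability at least $2/3$.
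By Fano's inequality and the independence of the $kp$ signs, the stored string carries at least $(1-h_2(1/3))kp\ge kp/13$ bits of information about them, given the shared randomness.
Here $h_2$ is the binary entropy.
\end{proof}

Since $p$ is arbitrary, an additive storage allowance depending on $n$ does not escape this bound.

\begin{theorem}\label{thm:universal}
Let $\calC$ be a class of curves on $[0,\gamma]$, where $\gamma^d\le1/2$, and let $k\ge1$ be an integer.
Consider the queries whose learning curves are $\eta$-close to a member of $\calC$.
\begin{enumerate}
\item There is a black-box scheme with overhead $4k\lceil8\ln(1/\delta)\rceil$ that has error at most $\err_\calC(k)+(1+\sqrt k)\eta$ on these queries, with probability at least $1-\delta$.
\item For every $\eta>0$ and $p\ge1$, any scheme that has error $\eps<\err_\calC(k)/18$ on these queries, with probability at least $2/3$, needs $kp/13$ bits of storage for models of $3p$ bits.
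That is, it needs storage overhead $\Omega(k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), combine Lemmas~\ref{lem:dual} and~\ref{lem:scheme}, noting that $V\le\sqrt k\,\err_\calC(k)\le\sqrt k$.
For (2), choose $G\in\calC$ with $G(0)>18\eps$ and $q^{d/2}|G|\le k^{-1/2}$, and let $H=G/18$.
Both $H$ and $-H$ belong to $\calC$.
Since $|G|\le1$ and $1-q^d\ge1/2$, Lemma~\ref{lem:plant} applies.
\end{proof}

For smooth curves we can remove the restriction on $\gamma$ and evaluate the bound.

\begin{theorem}\label{thm:sharp}
Let $0<\gamma\le1$ and $0<\eps<1$, and let $\kappa$ be as in Theorem~\ref{thm:main} with $M=1$.
Fix any $\eta>0$.
Suppose that a scheme has error less than $\eps/9$, with probability at least $2/3$, whenever the learning curve is $\eta$-close to a $(\gamma,1)$-smooth function.
Then it needs storage overhead $\Omega(\lfloor c\,\kappa/(1+\ln\kappa)^4\rfloor)$, where $c>0$ is an absolute constant.
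\end{theorem}

\begin{proof}
Take $y$ from Theorem~\ref{thm:main}, and $\Psi$ and $P$ from Lemma~\ref{lem:blaschke}.
Let
\[
  H(q)=\tfrac19\bigl(1-(q/\gamma)^d\bigr)\Psi(q/\gamma)\quad\text{for }0\le q<\gamma,\qquad H(\gamma)=0.
\]
Then $\pm H$ are $(\gamma,1)$-smooth and $H(0)\ge\eps/9$.
We have $1-(q/\gamma)^d\le1-q^d$ and
\[
  q^{d/2}|\Psi(q/\gamma)|\le\gamma^{d/2}Pe^{-\pi dy/2}=P/\sqrt\kappa.
\]
So Lemma~\ref{lem:plant} applies with $k=\lfloor\kappa/P^2\rfloor$, unless $k=0$, in which case there is nothing to prove.
Finally, $y\le dy\le\ln\kappa$ gives $P=O((1+\ln\kappa)^2)$.
\end{proof}

For $\gamma=1$ and $1\ll\ln(1/\eps)\ll d$, the expansion $\Lambda(y)\sim y^2/2$ gives $\ln\kappa=(\pi+o(1))\sqrt{2d\ln(1/\eps)}$.
Constant factors in $\eps$ do not affect this estimate, so the theorem in the overview follows.

\subsection{Fourier decay and stability of any radius}

We now change the released model slightly, so that its learning curve is governed by its Fourier spectrum.
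Following \cite{gunn}, let $\calA$ take a vector of \emph{downweights} $\bw\in[0,1]^n$, where $w_i=1$ deletes example $i$.
Let $\mathcal D$ be a distribution on $[0,1]$ with an atom of mass $\gamma>0$ at $1$.
The released model is $\calA(\bw)$ for one draw $\bw\sim\mathcal D^n$.
We use two choices:
\[
  \text{\emph{holdout}: }(1-\gamma)\delta_0+\gamma\delta_1,\qquad
  \text{\emph{jitter}: }(1-2\gamma)\delta_0+\gamma\,\mathrm{Unif}[0,1]+\gamma\delta_1.
\]
Holdout makes sense for every learning algorithm.
In both cases $\gamma\le1/2$ may be an arbitrarily small constant.

Let $\bw^D$ be $\bw$ with the coordinates in $D$ set to $1$.
The target is $g(\bw)\dfn f(\bw^D)$, the counterfactual for this particular draw.
We measure the mean squared error over $\bw$ and the sketch, for a fixed query.

Let $g=\sum_jg^{=j}$ be the orthogonal (Efron--Stein) decomposition of $g$ by degree in $L^2(\mathcal D^n)$.
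For holdout, this is the biased Fourier expansion.
Put $\Tail(r)=\sum_{j>r}\E(g^{=j})^2$.
We use two standard identities \cite[Chapter 8]{odonnell}.
First, averaging over a resampling of each coordinate with probability $t$ multiplies $g^{=j}$ by $(1-t)^j$.
Second, if $\E_i$ averages over coordinate $i$ and $\mathsf L_U=\prod_{i\in U}(I-\E_i)$, then
\begin{equation}\label{eq:levels}
  \sum_{|U|=s}\E(\mathsf L_Ug)^2=\sum_j\binom js\E(g^{=j})^2.
\end{equation}

We modify the scheme as follows.
Given $q_j\le\gamma$, resample each coordinate of $\bw$ from $\mathcal D$ with probability $q_j/\gamma$, and train $\theta_j$ with the new downweights.
Let $S_j$ be the set of coordinates that were resampled and landed on $1$.
Prediction returns the plain average of the $\xi_j$.

\begin{theorem}\label{thm:fourier}
Let $r\ge0$ be an integer, $0<\eps<1$, and $V=\gamma^{-d/2}\bigl(e+e(r+\ln(1/\eps))/d\bigr)^d$.
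There is a black-box scheme with overhead $\lceil V^2/\eps^2\rceil$ such that, for every $\calA$, $\phi$, and $D$ with $|D|\le d$,
\[
  \E\bigl(\nu-f(\bw^D)\bigr)^2\le2\eps^2+(1+V)^2\Tail(r).
\]
In particular, suppose that $\Tail(r)\le C\exp(-cr^b)$ for all $r$, where $C,c,b,\gamma,d$ are positive constants.
Then overhead $\tilde O(1/\eps^2)$ gives mean squared error $\eps^2$.
\end{theorem}

\begin{proof}
Given $q_j=q$, the set $S_j$ is distributed as $S_q$ and is independent of $\bw$.
Conditioning on $D\subseteq S_j$ sets the coordinates in $D$ to $1$ and does not affect the resampling of the others.
So for any rule of cost $V$, Equation~\eqref{eq:moments} holds conditionally on $\bw$, with $F_D(q)$ replaced by $\sum_j(1-q/\gamma)^jg^{=j}(\bw)$.
Write $\lambda_j=\calE[(1-q/\gamma)^j]$.
By orthogonality, the average $\nu$ of $N$ samples satisfies
\begin{equation}\label{eq:mse}
  \E(\nu-g(\bw))^2\le\frac{V^2}N+\sum_j(\lambda_j-1)^2\,\E(g^{=j})^2.
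\end{equation}
Use Lemma~\ref{lem:rule} with $M=2^r$, which gives a rule of cost at most the stated $V$.
For $j\le r$, the function $(1-q/\gamma)^j$ is $(\gamma,M)$-smooth, so $|\lambda_j-1|\le\eps$.
For all $j$ we have $|\lambda_j|\le V$.
Since $\E g^2\le1$, this proves the bound.

For the last statement, $V$ is polynomial in $r+\ln(1/\eps)$.
So some $r=\polylog(1/\eps)$ makes $(1+V)^2\Tail(r)\le\eps^2$, and we rescale $\eps$.
\end{proof}

\begin{theorem}\label{thm:radius}
Use jitter, and let $d$ and $\gamma$ be constants.
\begin{enumerate}
\item Suppose that $f$ is $C^\infty$ and that $\E\fnorm{\bT_f^{(s)}(\bw^D)}^2\le\alpha^2B^{-2s}$ for all $s\ge1$, for some constants $\alpha,B>0$.
Then overhead $\tilde O(1/\eps^2)$ gives mean squared error $\eps^2$.
\item Suppose only that $f$ is $C^1$ and that $\E\|\nabla f(\bw^D)\|^2\le K^2$, where $K\ge\eps$.
Then overhead $\lceil(2K^2/(\gamma\eps^2))^d/\eps^2\rceil$ gives mean squared error $2\eps^2$.
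\end{enumerate}
\end{theorem}

\begin{proof}
For a function $h$ of one variable,
\[
  \mathrm{Var}_{\mathcal D}(h)\le\E_{\mathcal D}(h-h(0))^2\le2\gamma\int_0^1(h')^2\le2\,\E_{\mathcal D}(h')^2.
\]
Apply this in each coordinate of $U$ in turn, using that $\partial_i$ commutes with $\E_l$ for $l\ne i$.
We get $\E(\mathsf L_Ug)^2\le2^{|U|}\E(\partial_Ug)^2$, where $\partial_U=\prod_{i\in U}\partial_i$.
If $|U|=s$, then $\partial_Ug(\bw)/s!$ is either zero or appears $s!$ times as an entry of $\bT_f^{(s)}(\bw^D)$.
So \eqref{eq:levels} gives
\begin{equation}\label{eq:poincare}
  \sum_j\binom js\E(g^{=j})^2\le2^ss!\;\E\fnorm{\bT_f^{(s)}(\bw^D)}^2.
\end{equation}

For (1), we may assume $B\le1\le\alpha$.
For $1\le s\le r$, the bounds $\binom rs\ge(r/s)^s$ and $s!\le s^s$ yield $\Tail(r)\le\alpha^2(2s^2/(B^2r))^s$.
With $s=\lfloor B\sqrt{r/(2e)}\rfloor$, this gives $\Tail(r)\le\alpha^2e^{-s}$, which is also true when $s=0$.
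Now apply Theorem~\ref{thm:fourier} with $b=1/2$.

For (2), let $t=\eps^2/(2K^2)$ and use the rule $(q,a)=(\gamma t,1)$, which has cost $(\gamma t)^{-d/2}$.
Here $(\lambda_j-1)^2=(1-(1-t)^j)^2\le jt$.
By \eqref{eq:poincare} with $s=1$, the sum in \eqref{eq:mse} is at most $2tK^2=\eps^2$.
\end{proof}

The hypothesis in (1) is weaker than the one Gunn's scheme needs for the same released model.
Suppose that $f$ equals its Taylor series around each $\bw$ and satisfies Inequality~\eqref{eq:stability} there with $B=4\sqrt d$.
Since $\|\bw^D-\bw\|\le\sqrt d$, re-expanding the series gives
\[
  \fnorm{\bT_f^{(s)}(\bw^D)}\le\alpha B^{-s}\sum_{j\ge0}\binom{s+j}{s}4^{-j}=\tfrac43\,\alpha\,(3\sqrt d)^{-s}.
\]

\subsection{Neural networks}

Because any radius now suffices, it becomes possible to prove the assumption.
Consider a network of depth $J\ge2$ with arbitrary widths $m_0,\dots,m_{J-1}$ and $m_J=1$:
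\[
  z^1(\bx)=W^1\bx,\qquad z^{l+1}(\bx)=\frac1{m_l}W^{l+1}\tanh z^l(\bx).
\]
Given inputs $\bx_i$ and labels $\upsilon_i\in\{\pm1\}$, we run $T$ steps of gradient descent on
\[
  \mathcal L_{\bw}=\sum_{i=1}^n(1-w_i)\ln\bigl(1+e^{-\upsilon_iz^J(\bx_i)}\bigr).
\]
The learning rate is $\eta m_1$ for $W^1$ and $\eta m_lm_{l-1}/n$ for $W^l$ with $l\ge2$.
The measurement is $\tanh z^J(\bx)$ at a test input $\bx$.
Let $K$ bound $\eta$, the norm of $\bx$, the spectral norm of the data matrix, and the absolute values of the initial entries of $W^2,\dots,W^J$.

The spectral condition holds, for instance, for orthonormal inputs, or with high probability for $n=O(m_0)$ random unit vectors.
In this regime one example can move its own features and prediction by a constant, so deletions cannot be ignored.

\begin{theorem}\label{thm:network}
There is $B=B(J,T,K)>0$ such that $\fnorm{\bT_f^{(r)}(\bw)}\le B^{-r}$ for all $r\ge1$ and $\bw\in[0,1]^n$.
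Consequently, under jitter and for constant $J,T,K,\gamma,d$, there is a black-box scheme with mean squared error $\eps^2$ and overhead $\tilde O(1/\eps^2)$.
The overhead does not depend on $n$, on the input dimension, or on the widths.
\end{theorem}

\begin{proof}
\emph{Training as a circuit on vectors.}
Treat $\bx$ as example $n+1$, with $w_{n+1}=1$ and any label.
Let $X$ be the matrix whose rows are all $n+1$ inputs, so that $\|X\|\le2K$.
For neuron $a$ of layer $l$, let $\bz^l_a\in\R^{n+1}$ list its preactivations on the examples.
Let $\bh^l_a=\tanh\bz^l_a$ and $\bb^l_a=m_l\,\partial\mathcal L_{\bw}/\partial\bz^l_a$.
Represent each scalar $W^l_{ca}$ with $l\ge2$ by a constant vector in $\R^{n+1}$.
One step of training is
\begin{gather*}
  \bz^{l+1}_c=\frac1{m_l}\sum_aW^{l+1}_{ca}\odot\bh^l_a,\qquad
  \bb^J=(\one-\bw)\odot\frac{\tanh(\bz^J/2)-\upsilon}2,\\
  \bb^l_a=(\one-\bh^l_a\odot\bh^l_a)\odot\frac1{m_{l+1}}\sum_cW^{l+1}_{ca}\odot\bb^{l+1}_c,\\
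  \bz^1_a\gets\bz^1_a-\eta XX^T\bb^1_a,\qquad
  W^{l+1}_{ca}\gets W^{l+1}_{ca}-\frac\eta n\one\one^T(\bb^{l+1}_c\odot\bh^l_a).
\end{gather*}
If the entries of $W^2,\dots,W^J$ are bounded by $R\ge1$, then those of the $\bb^l_a$ are bounded by $R^J$, and one step increases $R$ by at most $KR^J$.
So there is $C=C(J,T,K)$ such that $f$ is a coordinate of a vector computed from $\one-\bw$ and constants by a circuit of depth $\ell=O(JT)$ with three kinds of gates:
\begin{itemize}
\item affine maps $\sum_aA_a\bv_a+\text{const}$, of any fan-in, with $\sum_a\|A_a\|\le C$;
\item entrywise products of two vectors whose entries are bounded by $C$ for all $\bw\in[0,1]^n$;
\item entrywise $\tanh$.
\end{itemize}

\emph{A submultiplicative norm.}
Fix $\bw$.
For a vector $\bv$ in the circuit, view its Taylor coefficient $\bT_\bv^{(r)}$ at $\bw$ as a matrix mapping $(\R^n)^{\otimes r}$ to $\R^{n+1}$.
Using the spectral norm, let
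\[
  N(\bv)=\sum_{r\ge1}B^r\|\bT_\bv^{(r)}\|.
\]
The input has $N=B$.
An affine gate has $N\le C\max_aN(\bv_a)$.

Suppose that $\bu$ and $\bv$ vanish at $\bw$.
Then $\bT^{(r)}_{\bu\odot\bv}=\sum_{0<s<r}\Delta\,(\bT_\bu^{(s)}\otimes\bT_\bv^{(r-s)})\,\Pi$, where $\Pi$ projects onto symmetric tensors and $\Delta:\R^{n+1}\otimes\R^{n+1}\to\R^{n+1}$ extracts the diagonal.
Both have norm $1$, so $N(\bu\odot\bv)\le N(\bu)N(\bv)$.
Separating the constant terms, a product gate therefore satisfies
\[
  N(\bu\odot\bv)\le CN(\bu)+CN(\bv)+N(\bu)N(\bv).
\]
Since $|\tanh z|\le2$ for $|\Im z|\le1$, the Taylor coefficients of $\tanh$ at any real point are at most $2$ in absolute value.
Expanding entrywise around $\bv(\bw)$ gives $N(\tanh\bv)\le2\sum_{j\ge1}N(\bv)^j$.

Thus, as long as its inputs have $N\le1/2$, each gate multiplies the largest value of $N$ by at most $2C+4$.
Take $B=\frac12(2C+4)^{-\ell}$.
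By induction, every vector in the circuit has $N\le1/2$.
The tensor $\bT_f^{(r)}$ is one row of some $\bT_\bv^{(r)}$, so its Frobenius norm is at most $\|\bT_\bv^{(r)}\|\le B^{-r}$.
The second statement follows from Theorem~\ref{thm:radius}(1).
\end{proof}

The radius $B$ shrinks quickly with the depth and the number of steps.
Proving smoothness of the learning curve for long training runs remains open.

\begin{thebibliography}{99}\small

\bibitem{aizenberg} L.~Aizenberg. \emph{Carleman's Formulas in Complex Analysis}. Kluwer, 1993.

\bibitem{bcwz} H.~Buhrman, R.~Cleve, R.~de Wolf, and C.~Zalka. Bounds for small-error and zero-error quantum algorithms. \emph{FOCS}, 1999.

\bibitem{chen} Y.~Chen, H.~Golubovic, H.~Tong, A.~Maleki, and A.~Ilyas. Data attribution via sketched metadifferentiation. arXiv:2609.15044.

\bibitem{simex} J.~R. Cook and L.~A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.}, 89, 1994.

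\bibitem{covert} I.~Covert, W.~Ji, T.~Hashimoto, and J.~Zou. Scaling laws for the value of individual data points in machine learning. arXiv:2405.20456.

\bibitem{donoho} D.~Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22, 1994.

\bibitem{efron} B.~Efron. Jackknife-after-bootstrap standard errors and influence functions. \emph{J. Roy. Statist. Soc. B}, 54, 1992.

\bibitem{fz} V.~Feldman and C.~Zhang. What neural networks memorize and why: Discovering the long tail via influence estimation. \emph{NeurIPS}, 2020.

\bibitem{garnett} J.~Garnett. \emph{Bounded Analytic Functions}. Springer, 2007.

\bibitem{gunn} S.~Gunn. How to sketch a learning algorithm. arXiv:2604.07328.

\bibitem{survey} Z.~Hammoudeh and D.~Lowd. Training data influence analysis and estimation: A survey. arXiv:2212.04612.

\bibitem{hutter} M.~Hutter. Learning curve theory. arXiv:2102.04074.

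\bibitem{magic} A.~Ilyas and L.~Engstrom. MAGIC: Near-optimal data attribution for deep learning. Preprint, 2025.

\bibitem{datamodels} A.~Ilyas, S.~M. Park, L.~Engstrom, G.~Leclerc, and A.~Madry. Datamodels: Predicting predictions from training data. arXiv:2202.00622.

\bibitem{kaplan} J.~Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361.

\bibitem{liaw} C.~Liaw, A.~Mehta, G.~Velegkas, and F.~Zhou. Sketching language models for context attribution. arXiv:2611.17313.

\bibitem{ms} A.~Moitra and M.~Saks. A polynomial time algorithm for lossy population recovery. \emph{FOCS}, 2013.

\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{pw} Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

\bibitem{rh} I.~Rubinstein and S.~B. Hopkins. On the accuracy of Newton step and influence function data attributions. arXiv:2512.12572.

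\bibitem{st} E.~B. Saff and V.~Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.

\bibitem{saunshi} N.~Saunshi, A.~Gupta, M.~Braverman, and S.~Arora. Understanding influence functions and datamodels via harmonic analysis. \emph{ICLR}, 2023.

\bibitem{steinke} G.~F. Steinke and T.~Steinke. Privately estimating black-box statistics. arXiv:2510.00322.

\end{thebibliography}

\end{document}
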